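\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathsf{Var}}
\newcommand{\Reg}{\mathsf{Reg}}
\newcommand{\clip}{\mathsf{clip}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\sM}{\mathsf{M}}
\newcommand{\sD}{\mathsf{D}}
\newcommand{\sG}{\mathsf{G}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Nearly Minimax Regret for Linear MDPs\\ with Few Actions and Oblivious Initial States}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A learner that explores decides where to measure by looking at its earlier measurements. In dimension $d$, this circularity can widen confidence intervals by a factor $\sqrt d$. For linear Markov decision processes (MDPs) with horizon $H$ and $K$ episodes, the best worst-case regret bounds we know of have leading term $\tilde O(d\sqrt{H^3K})$ even when there are two actions. The matching lower bound uses exponentially many actions.

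We break the circularity by dividing the episodes at random among an ordered family of streams, none of which is steered by its own data. For $A$ actions, an arbitrary state space, and any sequence of initial states fixed in advance, this gives a polynomial-time learner with regret
\[
\tilde O\big(\sqrt{dH^3Km}+dH^{19}m^2\big),\qquad m=\min\{d,\log_2A\}.
\]
A lower bound shows that this is the minimax rate, up to logarithmic factors, for $d,H\ge4$ and $K\ge dH^{35}m^3$. With polynomially many actions, the leading term improves by a factor of about $\sqrt d$, and the number of episodes needed to learn is nearly linear in $d$. A version with the information gain in place of $d$ holds for kernel MDPs with finitely many actions.
\end{abstract}

\setcounter{tocdepth}{2}
\tableofcontents
\newpage

\section{Introduction}

The analysis of a learning algorithm often has to get past a circular dependence between the algorithm's state and the noise that drives it. Chou, Sandhu, Wang and Yu~\cite{CSWY20} give a stopping-time recipe for one form of this \emph{chicken and egg problem}. Their last example is a linear bandit algorithm with regret $\tilde O(d\sqrt K)$, which they offer as a step toward linear MDPs.

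Here we ask how much the circularity has to cost in linear MDPs. One factor $\sqrt d$ in the known regret bounds pays for estimating $d$ parameters. The other pays for confidence bounds that hold in all directions under adaptive sampling. We show that the second factor can be replaced by $\sqrt{\log A}$, with no loss in the horizon, when the initial states do not react to the learner. A small example shows what stands in the way.

\subsection{A warm-up puzzle about least squares}

Let $\theta\in\mathbb R^{d+1}$ be unknown, and let each measurement carry an independent uniform $\pm1$ error. We measure the coordinates $\theta_1,\dots,\theta_d$ and obtain $y_1,\dots,y_d$. We then choose signs $\zeta_i$, measure $\theta_0-\sum_i\zeta_i\theta_i/\sqrt d$, and obtain $y_0$. How accurate is the least squares estimate $y_0+\sum_i\zeta_iy_i/\sqrt d$ of $\theta_0$?

For every fixed choice of signs it is unbiased with variance $2$. But if $\theta=0$ and $\zeta_i=y_i$, its error is $\sqrt d\pm1$. Examples of this kind are well known~\cite[Chapter 20]{LS20}. The direction of interest is fixed and the noise is bounded, so sharper control of the moments cannot help. We have to change how the data are collected.

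\subsection{The setting: linear MDPs}

\paragraph{Setup.}
There is a measurable state space, a set $[A]$ of $A\ge2$ actions, and a known feature map $\phi(s,a)\in\mathbb R^d$ with $\|\phi\|\le1$. An episode has $H$ steps. At step $h$, the pair $(s,a)$ produces a reward in $[0,1]$ with mean $r_h(s,a)$ and, independently, a next state with law $P_h(\cdot\mid s,a)$, where
\begin{equation}\label{eq:model}
r_h(s,a)=\ip{\phi(s,a)}{\theta_h},\qquad P_h(ds'\mid s,a)=\ip{\phi(s,a)}{\psi_h(s')}\,\nu_h(ds').
\end{equation}
The probability measure $\nu_h$ and the vectors $\theta_h,\psi_h(s')$ are unknown. The vectors have norm at most a known $B\ge1$. By separability, after setting $\psi_h=0$ on a null set, all the densities are nonnegative everywhere.

This includes the linear MDPs of~\cite{JYWJ20} in the usual normalization, where $P_h=\ip{\phi}{\mu_h}$, $\|\theta_h\|\le\sqrt d$ and $\|\int f\,d\mu_h\|\le\sqrt d\,\|f\|_\infty$. Indeed, take $\nu_h\propto\sum_j|\mu_{h,j}|$ and $B=d^{3/2}$.

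The initial states $s_1^1,\dots,s_1^K$ are \emph{oblivious}: they are arbitrary and unknown to the learner, but fixed in advance. By conditioning, this covers i.i.d.\ initial states. With $V_1^*$ the optimal value and $r_h^k$ the rewards received, the regret is
\[
\Reg=\sum_{k=1}^K\Big(V_1^*(s_1^k)-\sum_{h=1}^Hr_h^k\Big).
\]
By Azuma's inequality, it differs from the sum of the suboptimalities of the policies played by $O(H\sqrt{K\log(2/\delta)})$ with probability $1-\delta$.

\medskip
Throughout, $m=\min\{d,\log_2A\}$, and $\tilde O$ hides powers of $\log(2dBHK/\delta)$.

\begin{theorem}[Upper bound]\label{thm:upper}
For every $K\ge1$ and $\delta\in(0,1)$ there is a learner, using $\mathrm{poly}(d,A,H,K)$ arithmetic operations, such that for every linear MDP and every oblivious sequence of initial states, with probability at least $1-\delta$,
\[
\Reg\le\tilde O\big(\sqrt{dH^3Km}+dH^{19}m^2\big).
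\]
\end{theorem}

\begin{theorem}[Lower bound]\label{thm:lower}
Let $d,H\ge4$, $A\ge2$ and $K\ge dHm$. There is a feature map for which every learner has expected regret $\Omega(\sqrt{dH^3Km})$ on some linear MDP with $B=2\sqrt d$ and a single initial state.
\end{theorem}

We have not tried to optimize the constants or the power of $H$ in the additive term.

\subsection{The chicken and egg problem in exploration}

Optimistic value iteration regresses a value function at step $h+1$ on the features at step $h$. The noise in this regression enters two cycles. It affects later policies, and hence the design of the same regression, as in the puzzle. It also affects the value function being regressed.

\paragraph{Earlier ways around the two cycles.}
The first cycle is usually handled by a self-normalized inequality, which costs $\sqrt d$. The second is handled by covering the class of possible value functions. The minimax analyses~\cite{HZZG23,AJZ23,HCH22} move the cost of the covering into an additive term, but still pay for the first cycle.

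For $H=1$, the layered algorithms of Auer~\cite{Auer02} and Chu et al.~\cite{CLRS11} avoid the first cycle. Each layer chooses an action of large uncertainty, and can do so without looking at its own rewards. In an MDP, \emph{reaching} a state of large uncertainty requires a plan, and the plan depends on the observed transitions.

\subsection{Breaking the cycles with interleaved streams}

We assign each episode at random to one of an ordered family of \emph{streams}. The policy of a stream is computed only from the data of earlier streams. Given those streams, its episodes are independent, so its regressions obey fixed-design confidence bounds. Since each stream receives a random share of the episodes, it still follows an arbitrary sequence of initial states.

Splitting the data is affordable only if the number of streams does not grow with $d$. We arrange this in three steps.
\begin{enumerate}
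\item Exponential weights, run at each state \emph{across the streams}, explores on behalf of a whole class of policies with $\mathrm{poly}(H)\log A$ streams. Its step size is scaled to the local uncertainty, so its error is a small fraction of that uncertainty.
\item Repeating this shrinks the uncertainty geometrically down to the statistical error. A small share of the episodes thus yields a reference value function and a class of nearly optimal policies.
\item Within that class, the leading error comes from regressing the reference function. This error averages out across streams, which recovers the factor lost by splitting.
\end{enumerate}
Fixed-design bounds hold one state at a time. A separate lemma shows that it suffices to treat MDPs with polynomially many reachable states, so a union bound is cheap.

\subsection{Three consequences}

\paragraph{A nearly linear number of episodes.}
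For i.i.d.\ initial states, Theorem~\ref{thm:upper} and Azuma's inequality show that the uniform mixture of the policies played is $\varepsilon$-optimal, with high probability, after $\tilde O(dH^3m/\varepsilon^2+dH^{19}m^2/\varepsilon)$ episodes. For polynomially many actions this is nearly linear in $d$ at every accuracy. No simulator or coverage assumption is needed.

\paragraph{One rate for three models.}
A tabular MDP with $S$ states has $d=SA$, and our leading term becomes $\tilde O(\sqrt{SAH^3K})$. For $H=1$ it is the finite-armed linear bandit rate $\tilde O(\sqrt{dK\log A})$. For exponentially many actions it is $\tilde O(d\sqrt{H^3K})$.

\paragraph{Kernel MDPs.}
The proof allows the features in~\eqref{eq:model} to lie in a separable Hilbert space. For fixed $A,B,H$ and oblivious initial states, Theorem~\ref{thm:main} gives regret of order $\sqrt{\gamma K}$ up to logarithms, where $\gamma$ is the maximal information gain. The question of order-optimal regret for kernel MDPs was raised in~\cite{Vak24}; our bound addresses finite action sets.

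\subsection{Related work}

Jin et al.~\cite{JYWJ20} proved regret $\tilde O(\sqrt{d^3H^4K})$ for linear MDPs. The closest results to ours are those of He et al.~\cite{HZZG23}, who obtain $\tilde O(d\sqrt{H^3K}+d^7H^8)$, and of~\cite{AJZ23,HCH22}, with the same leading term. See~\cite{ZDH26} for recent variance-aware guarantees and~\cite{ZW22} for incremental updates. The matching lower bound~\cite{ZGS21} has a hypercube of actions. Theorem~\ref{thm:lower} is a routine block version of it; our main contribution is the upper bound.

Sample complexity linear in $d$ is known with a simulator and anchor states~\cite{YW19}. In the tabular case, the optimal regret is known with no additive term~\cite{ZCLD24}. Our results do not concern linear mixture MDPs, also called linear kernel MDPs, whose transitions need not have the form~\eqref{eq:model}.

We borrow several ingredients. Per-state exponential weights with optimistic evaluation is from~\cite{EKM09,CYJW20}. Its use with fresh on-policy data is closest to Liu et al.~\cite{LWGJS23}, who need $\tilde O(d^2\,\mathrm{poly}(H)/\varepsilon^3)$ episodes. We also use action elimination~\cite{EMM06}, reference value functions~\cite{SWWYY18,ZZJ20}, and regression weighted by variance and uncertainty~\cite{ZGS21,ZG22}. Assigning rounds to layers with geometric probabilities was used for robustness to corruption in~\cite{LMP18}.

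\subsection{Organization of the paper}

Section~\ref{sec:prelim} collects the tools. Section~\ref{sec:alg} defines the learner, and Section~\ref{sec:analysis} proves the upper bound. Appendix~\ref{app:lower} proves the lower bound.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Notations.}
We write $x\wedge y=\min\{x,y\}$, and $\lesssim$ hides absolute constants. The projection of $x$ onto an interval $I$ is $\clip(x;I)$, and $\pm z$ stands for $[-z,z]$. The mean and variance of $f(s')$ under $P_h(\cdot\mid s,a)$ are $P_hf(s,a)$ and $\Var_hf(s,a)$. The value functions $V_h^\pi,V_h^*,Q_h^*$ are as usual. Note that $\phi\neq0$, since $\ip{\phi}{\int\psi_h\,d\nu_h}=1$.

Until the end of the proof of Theorem~\ref{thm:main}, the features may lie in a separable Hilbert space. With $C_0$ a sufficiently large absolute constant, set
\begin{gather*}
c=1000,\qquad Y=4cH^2,\qquad N=\lceil8c^2H^{10}\log A\rceil,\qquad L=\lceil\log_2(2K)\rceil,\\
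\lambda=\frac1{4B^2Y^2N},\qquad \Lambda=C_0\log\frac{2ABHK}{\delta},\qquad
\gamma=\max\Big\{1,\ \sup\log\det\Big(I+\frac N\lambda\sum_{i=1}^Kx_ix_i^\top\Big)\Big\}.
\end{gather*}
The supremum is over feature vectors $x_i$. The regularization $\lambda/N$ in the information gain $\gamma$ does not depend on $K$. In dimension $d$ we have $\gamma\le d\log(1+NK/\lambda)$.

\subsection{Concentration inequalities and exponential weights}

\begin{lemma}[Standard tools]\label{lem:tools}\leavevmode
\begin{enumerate}
\item[(a)] Let $X_i$ be martingale differences with $|X_i|\le z$, whose conditional variances sum to at most a constant $V$. With probability at least $1-2e^{-\Lambda}$, $|\sum_iX_i|\le\sqrt{2V\Lambda}+2z\Lambda/3$.
\item[(b)] Let $Z_i\in[0,z]$ be adapted, with conditional means $\bar Z_i$. With probability at least $1-2e^{-\Lambda}$, each of $\sum_iZ_i$ and $\sum_i\bar Z_i$ is at most twice the other plus $2z\Lambda$.
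\item[(c)] Let $U_1,\dots,U_N$ map a set of at most $A$ actions to $[-z,z]$, and let
\[
\pi_n(a)\propto\exp\Big(z^{-1}\sqrt{2\log A/N}\sum_{n'<n}U_{n'}(a)\Big).
\]
Then $\sum_n(U_n(a)-\ip{\pi_n}{U_n})\le z\sqrt{2N\log A}$ for every $a$.
\end{enumerate}
\end{lemma}

Part (a) is Freedman's inequality~\cite{Fre75}, and (c) is~\cite[Theorem 2.2]{CL06}. Part (b) follows from Markov's inequality, because the conditional means of $e^{Z_i/z}$ and $e^{-Z_i/z}$ are at most $e^{2\bar Z_i/z}$ and $e^{-\bar Z_i/(2z)}$.

\subsection{Weighted regression and pooling}

A \emph{sample set} is a sequence of at most $K$ feature vectors $x_i$, each with a \emph{variance proxy} $\sigma_i^2\in[1/N,Y^2]$. Starting from $\Sigma_1=\lambda I$, define
\[
u_i=\|x_i\|_{\Sigma_i^{-1}},\qquad \omega_i=1/\max\{\sigma_i^2,\ Y\sqrt\Lambda\,u_i\},\qquad \Sigma_{i+1}=\Sigma_i+\omega_ix_ix_i^\top .
\]
Let $\Sigma$ be the final matrix. Given responses $y_i$, the \emph{estimate} at $x\neq0$ is $x^\top\Sigma^{-1}\sum_i\omega_ix_iy_i$. Its \emph{width} is $b(x)=3\sqrt\Lambda\,\|x\|_{\Sigma^{-1}}$, which does not depend on the responses.

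Given $N$ sample sets with widths $b_1,\dots,b_N$, let $\tau(x)$ be the least $\tau\in2^{\mathbb Z}$ such that $b_n(x)\le\tau$ for at least $N/2$ indices $n$. The \emph{pooled estimate} is the average of the estimates with $b_n(x)\le\tau(x)$. Its width is $w(x)=2\tau(x)/\sqrt N$. By minimality of $\tau(x)$, more than half of the indices have $b_n(x)/\sqrt N>w(x)/4$. Hence, for every $G>0$,
\begin{equation}\label{eq:pool}
G\wedge w(x)\le\frac8N\sum_{n=1}^N\Big(G\wedge\frac{b_n(x)}{\sqrt N}\Big).
\end{equation}

In the next lemma, the features of a set may depend on the responses of earlier sets.

\begin{lemma}[Pointwise accuracy]\label{lem:reg}
Fix $x\ne0$ and $\theta$ with $\|\theta\|\le2BY$. Suppose a filtration reveals the features and proxies of each set before any of its responses, and reveals the responses one at a time. Suppose that, given the past, $y_i-\ip{x_i}{\theta}$ has mean zero, variance at most $\sigma_i^2$, and absolute value at most $Y$.

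Then the estimate from a single set is within $b(x)$ of $\ip x\theta$, except with probability $2e^{-\Lambda}$. The pooled estimate from $N$ sets is within $w(x)$, except with probability $2e^{-\Lambda}(2+\log_2(1+NK/\lambda))$.
\end{lemma}

\begin{proof}
For one set, put $u=\|x\|_{\Sigma^{-1}}$ and $\alpha_i=\omega_ix^\top\Sigma^{-1}x_i$. The error is the noise $\sum_i\alpha_i(y_i-\ip{x_i}\theta)$ plus the bias $-\lambda x^\top\Sigma^{-1}\theta$. The bias is at most $\sqrt\lambda\|\theta\|u\le u/\sqrt N$ in absolute value. Moreover,
\[
\sum_i\alpha_i^2\sigma_i^2\le\sum_i\omega_i(x^\top\Sigma^{-1}x_i)^2\le u^2,\qquad |\alpha_i|Y\le u\,\omega_iu_iY\le u/\sqrt\Lambda .
\]
Conditionally on the features and proxies, Lemma~\ref{lem:tools}(a) bounds the noise by $2.1\sqrt\Lambda\,u$. This proves the first claim.

For the second, fix $\tau$ and add the noise terms of the sets with $b_n(x)\le\tau$. Whether a set is included is known before its responses. The sum is therefore a martingale, with increments at most $\tau/(3\Lambda)$ and total variance at most $N\tau^2/(9\Lambda)$. Lemma~\ref{lem:tools}(a) bounds it by $0.7\sqrt N\tau$. Since $\lambda I\preceq\Sigma\preceq(\lambda+NK)I$, there are at most $2+\log_2(1+NK/\lambda)$ possible values of $\tau(x)$. After a union bound over them, the pooled error is at most $(1.4+1/3)\tau(x)/\sqrt N\le w(x)$.
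\end{proof}

\begin{lemma}[Sum of widths]\label{lem:potential}
For every sample set and $\kappa\in(0,1]$,
\[
\sum_i\big(Y\wedge3\kappa\sqrt\Lambda\,u_i\big)\le3\kappa\Big(2\gamma\Lambda\sum_i\sigma_i^2\Big)^{1/2}+8\gamma\Lambda Y .
\]
\end{lemma}

\begin{proof}
Since $\omega_i\le N$, we have $\sum_i(1\wedge\omega_iu_i^2)\le2\sum_i\log(1+\omega_iu_i^2)=2\log\det(\Sigma/\lambda)\le2\gamma$. The indices with $\omega_iu_i^2\ge1$ contribute at most $2\gamma Y$. Every other index has either $u_i=Y\sqrt\Lambda\,\omega_iu_i^2$ or $u_i=\sigma_i(\omega_iu_i^2)^{1/2}$. The first kind contributes at most $6\gamma\Lambda Y$. Apply Cauchy--Schwarz to the second.
\end{proof}

\subsection{The finite-support lemma}

Fix a linear MDP and its initial states. Call another MDP, with the same features, reward laws and initial states, \emph{small} if:
\begin{itemize}
\item a set $\cS_0$ of at most $1026B^2H^6K^2$ states contains the initial states and supports all its transitions;
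\item for every bounded $f$, its transitions satisfy $P_hf=\ip\phi\vartheta$ for some $\|\vartheta\|\le3B\|f\|_\infty$.
\end{itemize}

\begin{lemma}[Finite support]\label{lem:small}
If a learner satisfies $\Pr[\Reg>x]\le\delta/4$ in every small MDP, then it satisfies $\Pr[\Reg>x+1]\le\delta$ in the original MDP.
\end{lemma}

\begin{proof}
Let $\eta=1/(8H^2K)$ and $n=\lceil16HB^2/\eta^2\rceil$. For each $h$, draw $z_{h,1},\dots,z_{h,n}$ independently from $\nu_h$. Call the array $z$ \emph{good} if
\[
\Big\|\frac1n\sum_if(z_{h,i})\psi_h(z_{h,i})-\int f\psi_h\,d\nu_h\Big\|\le\eta
\qquad\text{for all $h$ and }f\in\{1,\ V_{h+1}^*/H\}.
\]
Even after fixing $K$ entries of each row arbitrarily, $z$ is good with probability at least $1/2$. Indeed, the fixed entries contribute at most $2KB/n\le\eta/2$ to each deviation. The rest has second moment at most $B^2/n$, so Chebyshev's inequality bounds the failure probability by $8HB^2/(n\eta^2)\le1/2$.

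For good $z$, define an MDP whose transition at step $h$ picks index $i$ with probability $\frac{1-\eta}n\ip{\phi(s,a)}{\psi_h(z_{h,i})}$ and moves to $z_{h,i}$. These probabilities sum to at most $(1-\eta)(1+\eta)\le1$. The remaining mass goes to $s_1^1$. Its transition operator is
\[
P_h^zf=\Big\langle\phi,\ f(s_1^1)\int\psi_h\,d\nu_h+\frac{1-\eta}n\sum_i\big(f(z_{h,i})-f(s_1^1)\big)\psi_h(z_{h,i})\Big\rangle ,
\]
so this MDP is small, with $|\cS_0|\le Hn+K$. Also $P_h^zV_{h+1}^*\ge P_hV_{h+1}^*-2\eta H$. By backward induction, its optimal value is at least $V_1^*-1/K$. Let $F$ be the set of histories whose regret, measured with the original $V_1^*$, exceeds $x+1$. Then $\Pr_z[F]\le\delta/4$ for every good $z$.

In the original MDP, write $\Pr[F]=\int\Phi\,d(\bigotimes_h\nu_h^K)$. Here $\Phi$ is a function of the $KH$ next states: it is the product of their transition densities, times $\mathbf 1_F$, integrated over actions, rewards and the learner's coins. In the MDP given by $z$, count only the runs that always pick an index and never pick the same index twice in one row. This gives
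\[
\Pr{}_z[F]\ge\Big(\frac{1-\eta}n\Big)^{KH}\sum_{\mathbf i}\Phi(z_{\mathbf i}),
\]
where $\mathbf i$ ranges over ordered choices of $K$ distinct indices in each row. By the first paragraph, $\E[\mathbf 1_{z\text{ good}}\,\Phi(z_{\mathbf i})]\ge\Pr[F]/2$ for each $\mathbf i$. There are at least $(n-K)^{KH}$ choices. Therefore
\[
\frac\delta4\ge\E\big[\mathbf 1_{z\text{ good}}\Pr{}_z[F]\big]\ge\Big(1-\eta KH-\frac{K^2H}n\Big)\frac{\Pr[F]}2\ge\frac{\Pr[F]}4 .\qedhere
\]
\end{proof}

From now on we work in a small MDP. The learner does not need to know $\cS_0$.

\section{Our Algorithm}\label{sec:alg}

The learner records what it knows about the optimal values in the following form.

\begin{definition}[Certificate]
A certificate assigns to each $(h,s)$ an \emph{entry}: a nonempty set $\cA_h(s)$ of \emph{allowed} actions, an uncertainty $G_h(s)\in(0,H]$, a reference value $R_h(s)\in[0,H]$, and variances $v_h(s,\cdot)\in[0,H^2]$. We set $G_{H+1}=R_{H+1}=0$. The certificate is \emph{valid} if, for all $h\in[H]$, $s\in\cS_0$ and $a\in\cA_h(s)$:
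\begin{enumerate}
\item[(C1)] $P_hG_{h+1}(s,a)\le G_h(s)$;
\item[(C2)] $|R_h(s)-V_h^*(s)|\le G_h(s)$;
\item[(C3)] $\cA_h(s)$ contains an optimal action, and $V_h^*(s)-Q_h^*(s,a)\le4G_h(s)$;
\item[(C4)] $|v_h(s,a)-\Var_hV_{h+1}^*(s,a)|\le4HG_h(s)$.
\end{enumerate}
A Markov policy is allowed if it uses only allowed actions.
\end{definition}

The trivial certificate $\cC^0$ allows every action and has $G=H$, $R=0$, $v=0$. It is valid.

\paragraph{Prologue: epochs and streams.}
There are two phases of $L$ \emph{epochs} each, ordered as $\mathrm I.1,\dots,\mathrm I.L,\mathrm{II}.1,\dots,\mathrm{II}.L$. Each epoch has $N$ streams, ordered by their index $n$. This order describes the flow of information; in time, all streams run concurrently. Stream $n$ of an epoch owns sample sets $\cE_{n,h}$ and $\cD_{n,h}$ of step-$h$ transitions, for each $h$.

The input of an epoch is a certificate and a function $\hat\rho$ with $|\hat\rho_h(s,a)|\le6G_h(s)$.
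\begin{itemize}
\item Epoch $\mathrm I.\ell$ has input $(\cC^{\ell-1},0)$. It runs Steps 1 and 2 and outputs a certificate $\cC^\ell$.
\item Epoch $\mathrm{II}.\ell$ has input $(\cC^L,\hat\rho^{\,\ell-1})$, with $\hat\rho^{\,0}=0$. It runs Steps 1 and 3 and outputs $\hat\rho^{\,\ell}$.
\end{itemize}
Before every episode, the learner runs all the epochs in order on the current sample sets. This produces a policy for each stream. It then draws a fresh \emph{tag} with four independent parts. The first is an epoch, with probabilities
\[
p^{\mathrm I}_\ell=\frac{2^{\ell-L}}{ZH^4},\qquad p^{\mathrm{II}}_\ell=\frac{2^{\ell-L}}Z,
\]
where $Z\in[1,4]$ is the normalizing constant. The others are a uniform stream $n\in[N]$, a uniform step $t\in[H]$, and a fair coin. The learner plays the policy of the chosen stream for the whole episode.

On heads, it adds the step-$t$ transition to $\cE_{n,t}$. On tails in Phase I, it adds the step-$t$ transition to $\cD_{n,t}$. On tails in Phase II, it adds the step-$h$ transition to $\cD_{n,h}$ for every $h$. A transition $(s,a,r,s')$ has feature $\phi(s,a)$. Its proxy is computed once, from the epoch's input certificate at the time of collection:
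\begin{equation}\label{eq:proxy}
\sigma^2=\begin{cases}
4c^2H^3G_h(s)+1/N&\text{in }\cE_{n,h},\\
H^2&\text{in $\cD_{n,h}$, Phase I},\\
1+2v_h(s,a)+10HG_h(s)&\text{in $\cD_{n,h}$, Phase II}.
\end{cases}
\end{equation}

Within an epoch, $b^{\cE}_{n,h}$ and $b^{\cD}_{n,h}$ are the widths of the two kinds of sets. We write $\hat P_{n,h}f$ for the estimate from $\cE_{n,h}$ with responses $f(s')$. We write $\bar P_hf$ and $\bar T_hf$ for the pooled estimates from $\cD_{1,h},\dots,\cD_{N,h}$ with responses $f(s')$ and $r+f(s')$, and $w_h$ for their width. All are functions of $(s,a)$ through $\phi(s,a)$.

\subsection{Step 1: Covering the allowed policies}

For $n=1,\dots,N$, put $W_{n,H+1}=0$ and define, for $h=H,\dots,1$,
\begin{align*}
\pi_{n,h}(a\mid s)&\propto\mathbf 1[a\in\cA_h(s)]\exp\Big(\frac{\sqrt{2\log A/N}}{2cHG_h(s)}\sum_{n'<n}U_{n',h}(s,a)\Big),\\
\beta_{n,h}&=G_h\wedge\big(b^{\cD}_{n,h}/\sqrt N\big),\\
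U_{n,h}&=\hat\rho_h+c\beta_{n,h}+\clip\big(\hat P_{n,h}W_{n,h+1}+b^{\cE}_{n,h};\ \pm2c(H-h)G_h\big),\\
W_{n,h}(s)&=\sum_a\pi_{n,h}(a\mid s)U_{n,h}(s,a).
\end{align*}
The policy of stream $n$ is $\pi_n$. By construction,
\begin{equation}\label{eq:range}
|U_{n,h}|,\ |W_{n,h}|\le2c(H-h+1)G_h .
\end{equation}

\paragraph{Role of this step.}
Stream $n$ evaluates its own policy optimistically, with a bonus wherever its data are thin. Only later streams react to this evaluation.

\subsection{Step 2: Refining the certificate}

Build a certificate $\cC'=(\cA',G',R',v')$ backward in $h$. Let $q=\bar T_hR'_{h+1}$ and
\[
q_{\max}(s)=\max_{a\in\cA_h(s)}q(s,a),\qquad
g(s)=\max_{a\in\cA_h(s)}\big\{2w_h(s,a)+\max\{0,\bar P_hG'_{h+1}(s,a)\}\big\}.
\]
If $g(s)\ge G_h(s)$, copy the entry at $(h,s)$ from the input. Otherwise set
\begin{gather*}
G'_h(s)=g(s),\qquad R'_h(s)=\clip(q_{\max}(s);[0,H]),\\
\cA'_h(s)=\{a\in\cA_h(s):q(s,a)\ge q_{\max}(s)-2g(s)\},\\
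v'_h=\clip\Big(H\bar P_h\big[(R'_{h+1})^2/H\big]-\clip(\bar P_hR'_{h+1};[0,H])^2;\ [0,H^2]\Big).
\end{gather*}
At each $(h,s)$, the output $\cC^\ell$ takes the entry of $\cC'$ or the entry of the previous episode's $\cC^\ell$, whichever has smaller uncertainty. Before the first episode, every $\cC^\ell$ is trivial.

\paragraph{Role of this step.}
It reduces the uncertainty from one epoch to the next. The last rule also makes the input uncertainty of each epoch nonincreasing in time, which keeps old variance proxies correct.

\subsection{Step 3: Estimating the shaped reward}

The output of epoch $\mathrm{II}.\ell$ is
\[
\hat\rho^{\,\ell}_h=\clip\big(\bar T_hR_{h+1}-R_h;\ \pm6G_h\big).
\]

\paragraph{Role of this step.}
It estimates $\rho_h=r_h+P_hR_{h+1}-R_h$, which ranks policies in the same way as the true reward. The reference $R$ comes from Phase I, so one episode can serve all $H$ of these regressions.

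\medskip
To evaluate any function above at $(h,s)$, one needs only $\phi(s,\cdot)$ and the step-$h$ regression vectors and matrices of the current and earlier episodes. The learner stores these and evaluates the functions only at visited states. In dimension $d$ it therefore uses $\mathrm{poly}(d,A,H,K)$ operations.

\section{Our Analysis of the Regret}\label{sec:analysis}

We prove the following form of the upper bound.

\begin{theorem}[Regret in terms of the information gain]\label{thm:main}
Assume~\eqref{eq:model} with features in a separable Hilbert space, $A\ge2$ actions, and oblivious initial states. With probability at least $1-\delta$, the learner of Section~\ref{sec:alg} satisfies
\[
\Reg\lesssim\sqrt{\gamma\Lambda H^3K}+\gamma\Lambda H^{19}\log A\,\log(2K).
\]
\end{theorem}

\paragraph{Section structure.}
We use the three-part outline of~\cite{CSWY20}, with recursions over epochs in place of recursions over time. Section~\ref{sec:rec} derives the recursions, assuming that the estimates are accurate. Section~\ref{sec:conc} proves accuracy and bounds the error terms. Section~\ref{sec:imp} solves the recursions.

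\subsection{Recursion analysis}\label{sec:rec}

Fix an episode, with initial state $s_1$, and write $G_1$ for $G_1(s_1)$. For a policy started at $s_1$, let
\[
J^\pi(f)=\E^\pi\sum_{h=1}^Hf_h(s_h,a_h),\qquad \Delta(\pi)=V_1^*(s_1)-V_1^\pi(s_1)=J^\pi(V^*-Q^*).
\]
If $\pi$ is allowed by a valid certificate, then (C1) and (C3) give
\begin{equation}\label{eq:allowed}
\E^\pi G_h(s_h)\le G_1,\qquad\Delta(\pi)\le4HG_1 .
\end{equation}
Call an epoch \emph{accurate} if each estimate it computes is within its width of the corresponding $P_hf$ or $r_h+P_hf$, everywhere on $\cS_0\times[A]$. Define the \emph{cost} of the epoch by
\[
\chi=\frac1N\sum_{n=1}^NJ^{\pi_n}\big(c\beta_n+2(Y\wedge b_n^{\cE})\big).
\]
The cost measures the widths of each stream only under that stream's own policy. The next lemma uses it to control the pooled width under \emph{every} allowed policy.

\begin{lemma}[Covering]\label{lem:cover}
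If an epoch is accurate and its input certificate is valid, then for every allowed $\pi$,
\[
J^\pi(\hat\rho)+125\,J^\pi(G\wedge w)\le\frac1N\sum_nJ^{\pi_n}(\hat\rho)+\chi+G_1/H^3 .
\]
\end{lemma}

\begin{proof}
Let $f_n=\hat\rho+c\beta_n$. At allowed pairs, \eqref{eq:range} and (C1) show that $P_hW_{n,h+1}$ lies in the clipping interval, whose length is at most $Y$. Accuracy then gives
\begin{equation}\label{eq:bellman}
0\le U_{n,h}-f_{n,h}-P_hW_{n,h+1}\le2(Y\wedge b^{\cE}_{n,h}).
\end{equation}
Telescoping $W_n$ along $\pi$ and using the left inequality,
\[
J^\pi(f_n)-W_{n,1}(s_1)\le\E^\pi\sum_h\big(U_{n,h}(s_h,a_h)-W_{n,h}(s_h)\big).
\]
Average over $n$, and apply Lemma~\ref{lem:tools}(c) at each $(h,s)$ with $z=2cHG_h(s)$. By~\eqref{eq:allowed}, the average of the right side is at most $2cH^2G_1\sqrt{2\log A/N}\le G_1/H^3$.

Telescoping along $\pi_n$ and using the right inequality of~\eqref{eq:bellman} gives $W_{n,1}(s_1)\le J^{\pi_n}(f_n)+2J^{\pi_n}(Y\wedge b_n^{\cE})$. Finally, \eqref{eq:pool} gives $\frac cN\sum_n\beta_n\ge125(G\wedge w)$.
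\end{proof}

\begin{lemma}[Recursion for Phase I]\label{lem:one}
Suppose epoch $\mathrm I.\ell$ is accurate, and its input and its output in the previous episode are valid. Then $\cC^\ell$ is valid. Moreover, the uncertainties of $\cC^\ell$ and $\cC^{\ell-1}$ at $s_1$ satisfy
\[
G_1^\ell\le G_1^{\ell-1}/8+\chi .
\]
\end{lemma}

\begin{proof}
We show that $\cC'$ is valid by backward induction on $h$. Note that $G'\le G$. A copied entry therefore keeps (C1), and it keeps (C2)--(C4) because they involve no other entry.

At any $s\in\cS_0$ and $a\in\cA_h(s)$, accuracy gives $w_h+P_hG'_{h+1}\le g(s)$. With (C2) at step $h+1$, this yields
\[
|q-Q_h^*|\le g,\qquad|\bar P_hR'_{h+1}-P_hV_{h+1}^*|\le g,\qquad
\big|H\bar P_h[(R'_{h+1})^2/H]-P_h(V_{h+1}^*)^2\big|\le2Hg .
\]
Consider a new entry. Condition (C1) is immediate, and the last two bounds give (C4). Since $\cA_h(s)$ contains an optimal action $a^*$, we have $|q_{\max}-V_h^*|\le g$, which gives (C2). Also $q(s,a^*)\ge V_h^*-g\ge q_{\max}-2g$, so $a^*$ is retained. Every retained action has $Q_h^*\ge q_{\max}-3g\ge V_h^*-4g$. This proves (C3).

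Taking the entry of smaller uncertainty from two valid certificates preserves validity, for the same reason as copying does. So $\cC^\ell$ is valid.

For the recursion, accuracy also gives $g(s)\le\max_{a\in\cA_h(s)}\{3w_h+P_hG'_{h+1}\}$. Since $G'_h=G_h\wedge g$,
\[
G'_h(s)\le\max_{a\in\cA_h(s)}\big\{3(G_h\wedge w_h)(s,a)+P_hG'_{h+1}(s,a)\big\}.
\]
Let $\pi$ attain these maxima. Lemma~\ref{lem:cover} with $\hat\rho=0$ gives $G_1^\ell\le G_1'\le3J^\pi(G\wedge w)\le\frac3{125}(\chi+G_1^{\ell-1})$.
\end{proof}

\begin{lemma}[Recursion for Phase II]\label{lem:two}
Suppose $\cC^L$ is valid and all epochs of Phase II are accurate. Let $\chi_\ell$ be the cost of epoch $\mathrm{II}.\ell$, and define
\[
\epsilon_0=6HG_1^L,\qquad \epsilon_\ell=\epsilon_{\ell-1}/4+\chi_\ell+G_1^L/H^3 .
\]
Then the policies of epoch $\mathrm{II}.\ell$ satisfy $\frac1N\sum_n\Delta(\pi_n)\le11\epsilon_\ell$.
\end{lemma}

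\begin{proof}
Write $G,R$ for the components of $\cC^L$. The shaped reward is
\[
\rho_h=(Q_h^*-V_h^*)+P_h(R_{h+1}-V_{h+1}^*)-(R_h-V_h^*),
\]
so $|\rho|\le6G$ at allowed pairs. Also $J^\pi(\rho)=V_1^*(s_1)-R_1(s_1)-\Delta(\pi)$. We prove by induction that
\begin{equation}\label{eq:induct}
J^\pi(|\hat\rho^{\,\ell}-\rho|)\le\Delta(\pi)/4+\epsilon_\ell\qquad\text{for all allowed }\pi .
\end{equation}
For $\ell=0$ this follows from~\eqref{eq:allowed}. Suppose it holds for $\ell-1$. Use it for both $\pi$ and $\pi_n$ in Lemma~\ref{lem:cover} to get
\begin{equation}\label{eq:trade}
\frac3{4N}\sum_n\Delta(\pi_n)+125\,J^\pi(G\wedge w)\le\frac54\Delta(\pi)+2\epsilon_{\ell-1}+\chi_\ell+G_1/H^3 .
\end{equation}
By accuracy and clipping, $|\hat\rho^{\,\ell}-\rho|\le12(G\wedge w)$ at allowed pairs. Dropping the first term of~\eqref{eq:trade} and multiplying by $12/125$ proves~\eqref{eq:induct} for $\ell$.

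By (C3), some allowed $\pi$ has $\Delta(\pi)=0$. For this policy the right side of~\eqref{eq:trade} is at most $8\epsilon_\ell$, which proves the lemma.
\end{proof}

\subsection{Moment and concentration analysis}\label{sec:conc}

\begin{lemma}[Accuracy]\label{lem:good}
With probability at least $1-\delta/12$, in every episode all epochs are accurate and all certificates $\cC^\ell$ are valid.
\end{lemma}

\begin{proof}
Generate every action, reward and transition from its own independent random seed, and condition on all $K$ tags. In every episode, the policy of a stream depends only on the data of earlier streams. The initial states are fixed. We can therefore generate the experiment \emph{stream by stream} instead of episode by episode. Given the complete data of the earlier streams, all the policies of a stream are determined, and its episodes are independent trajectories.

Fix an epoch and condition on all earlier epochs. This determines its inputs in every episode. Suppose that all these input certificates are valid. We verify the hypotheses of Lemma~\ref{lem:reg} for each step-$h$ estimate computed before an episode $k$.

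\emph{Order of revelation.} There are three kinds of estimates.
\begin{enumerate}
\item For $\hat P_{n,h}W_{n,h+1}$, condition on the earlier streams and on all of stream $n$, except what follows the action at step $h$ in the episodes that feed $\cE_{n,h}$. These episodes feed no other set. So $W_{n,h+1}$, the features and the proxies are determined, and the hidden next states are independent with their true laws.
\item In Step 2, consider the rewards and next states stored in $\cD_{1,h},\dots,\cD_{N,h}$. They enter no policy of this epoch, because the bonuses use only features and proxies. They can thus be generated after everything else that the epoch stores. They also do not enter $R'_{h+1}$ or $G'_{h+1}$, which are computed from the input and the sets $\cD_{n,h'}$ with $h'>h$. Those sets are fed by different episodes. Conditionally on the rest, the regressed functions are fixed and the outcomes are independent with their true laws.
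\item In Step 3, the function $R_{h+1}$ is determined by Phase I. Reveal the streams in order. For stream $n$, first reveal the state--action pairs in $\cD_{n,h}$, then their outcomes one at a time, and then the rest of the stream. Each outcome has its true law given the past. It may affect the features of later streams, which Lemma~\ref{lem:reg} permits.
\end{enumerate}

\emph{Moments.} All responses have absolute value at most $Y/2$. Their means are linear in $\phi$, with a coefficient of norm at most $B+3BY/2\le2BY$. Consider a sample $(s,a)$ collected in episode $i<k$, and let the superscripts $(i)$ and $(k)$ mark the input certificates in these episodes. The action was allowed in episode $i$, and uncertainties do not increase in time. Hence
\[
P_h\big(G_{h+1}^{(k)}\big)^2(s,a)\le H\,P_hG_{h+1}^{(i)}(s,a)\le HG_h^{(i)}(s).
\]
In case 1, \eqref{eq:range} now bounds the variance by $4c^2H^3G_h^{(i)}(s)$. In case 2, the responses lie in $[0,H+1]$, so the variance is at most $H^2$. In case 3, (C2) and (C4) bound it by
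\[
1+2\Var_hV_{h+1}^*(s,a)+2P_h\big(G_{h+1}^{(k)}\big)^2(s,a)\le1+2v_h^{(i)}(s,a)+10HG_h^{(i)}(s).
\]
Each bound is at most the proxy in~\eqref{eq:proxy}.

Apply Lemma~\ref{lem:reg}, with a union bound over estimates, episodes and points of $\cS_0\times[A]$. Summed over epochs, the probability that an epoch has valid inputs throughout but is inaccurate in some episode is at most $(2ABHK)^{O(1)}e^{-\Lambda}\le\delta/12$. Outside this event, the claim follows from Lemma~\ref{lem:one}, by induction on the epoch and, within an epoch, on the episode.
\end{proof}

Define the two scales
\[
\sM=\sqrt{\gamma\Lambda H^3K},\qquad\sD=\gamma\Lambda NH^6 .
\]

\begin{lemma}[Total cost]\label{lem:cost}
With probability at least $1-\delta/6$, the event of Lemma~\ref{lem:good} holds together with the following. For each epoch, let $p$ be its probability, and let $\sG$ be the sum over episodes of its input uncertainty at the initial state. Then the sum of its costs over all episodes satisfies
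\[
\sum_{k}\chi\lesssim\frac{\xi\sM}{\sqrt p}+\sqrt{\frac{\sD\sG}p}+\frac{\sD}p,
\]
where $\xi=H$ in Phase I and $\xi=1$ in Phase II.
\end{lemma}

\begin{proof}
Here we use the ordinary filtration by episodes. Fix a sample set of step-$h$ transitions, and let $\varrho$ be the probability that an episode feeds it. Let $\pi^k$ be the policy of its stream and $b^k$ its width before episode $k$. Let $\sigma_k^2$ be the function~\eqref{eq:proxy} in that episode, and put $\mathsf V=\sum_k\E^{\pi^k}\sigma_k^2(s_h,a_h)$. Take $\kappa=1$ for the sets $\cE_{n,h}$ and $\kappa=1/\sqrt N$ for the sets $\cD_{n,h}$.

Apply Lemma~\ref{lem:tools}(b) to $Y\wedge\kappa b^k(s_h^k,a_h^k)$ and to $\sigma_k^2(s_h^k,a_h^k)$, each multiplied by the indicator that episode $k$ feeds the set. This gives
\[
\varrho\sum_k\E^{\pi^k}(Y\wedge\kappa b^k)\le2\sum_i\big(Y\wedge3\kappa\sqrt\Lambda\,u_i\big)+2Y\Lambda,\qquad
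\sum_i\sigma_i^2\le2\varrho\mathsf V+2Y^2\Lambda ,
\]
where $i$ runs over the samples. These bounds hold for all sets with probability at least $1-\delta/12$. With Lemma~\ref{lem:potential}, they imply
\begin{equation}\label{eq:onpolicy}
\sum_k\E^{\pi^k}(Y\wedge\kappa b^k)\lesssim\kappa\sqrt{\gamma\Lambda\mathsf V/\varrho}+\gamma\Lambda Y/\varrho .
\end{equation}
Since $\beta_{n,h}\le Y\wedge(b^{\cD}_{n,h}/\sqrt N)$, it remains to sum~\eqref{eq:onpolicy} over the sets of one stream. We always have $\varrho\ge p/(2NH)$, so the second terms add up to $O(\sD/p)$. The first terms are bounded as follows.
\begin{itemize}
\item For $\cE_{n,h}$, \eqref{eq:allowed} gives $\mathsf V\lesssim H^3\sG+K/N$. The sum over $h$ is $O(\sqrt{\sD\sG/p}+\sM/\sqrt p)$.
\item For $\cD_{n,h}$ in Phase I, $\mathsf V=H^2K$. The sum over $h$ is $O(H\sM/\sqrt p)$.
\item For $\cD_{n,h}$ in Phase II, $\varrho=p/(2N)$. Since $0\le P_hV_{h+1}^*\le V_h^*\le H$, every policy satisfies
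\[
J^\pi(\Var V^*)\le\E^\pi\sum_h\big((V_h^*)^2-(P_hV_{h+1}^*)^2\big)\le2H\,\E^\pi\sum_h\big(V_h^*-P_hV_{h+1}^*\big)\le2H^2 .
\]
By (C4) and~\eqref{eq:allowed}, the values of $\mathsf V$ for the $H$ sets add up to $O(H^2K+H^2\sG)$. By Cauchy--Schwarz, the sum over $h$ is $O(\sM/\sqrt p+\sqrt{\sD\sG/p})$.
\end{itemize}
Averaging over the streams proves the lemma.
\end{proof}

\subsection{Improvement analysis}\label{sec:imp}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Work on the event of Lemma~\ref{lem:cost}. Extend the formulas for $p^{\mathrm I}_\ell$ and $p^{\mathrm{II}}_\ell$ to $\ell=0$. In each phase we have $p_\ell=2p_{\ell-1}$.

\emph{Phase I.} Let $\sG_\ell$ be the sum of $G_1^\ell$ over the episodes. Lemmas~\ref{lem:one} and~\ref{lem:cost} and the AM--GM inequality give
\[
\sG_\ell\le\sG_{\ell-1}/4+O\Big(H\sM\big/\sqrt{p^{\mathrm I}_\ell}+\sD/p^{\mathrm I}_\ell\Big).
\]
Multiplying by $p^{\mathrm I}_\ell$, we obtain
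\[
p^{\mathrm I}_\ell\sG_\ell\le\tfrac12\,p^{\mathrm I}_{\ell-1}\sG_{\ell-1}+O\big(2^{(\ell-L)/2}\sM/H+\sD\big).
\]
Since $p^{\mathrm I}_0\sG_0\le1$, it follows that $p^{\mathrm I}_\ell\sG_\ell\lesssim2^{(\ell-L)/2}\sM/H+\sD$. In particular,
\begin{equation}\label{eq:phaseone}
\sG_L\lesssim H^3\sM+H^4\sD,\qquad\sum_{\ell=1}^Lp^{\mathrm I}_\ell\cdot4H\sG_{\ell-1}\lesssim\sM+LH\sD .
\end{equation}

\emph{Phase II.} Let $\mathsf E_\ell$ be the sum of $\epsilon_\ell$ over the episodes. We have $\sqrt{\sD\sG_L/p}\le\sG_L/H^3+H^3\sD/p$, and $\sG_L/H^3\lesssim\sM+H\sD$ by~\eqref{eq:phaseone}. Lemmas~\ref{lem:two} and~\ref{lem:cost} therefore give
\[
p^{\mathrm{II}}_\ell\mathsf E_\ell\le\tfrac12\,p^{\mathrm{II}}_{\ell-1}\mathsf E_{\ell-1}+O\big(2^{(\ell-L)/2}\sM+H^3\sD\big).
\]
Since $p^{\mathrm{II}}_0\mathsf E_0\le6H^2$, we conclude that
\begin{equation}\label{eq:phasetwo}
\sum_{\ell=1}^Lp^{\mathrm{II}}_\ell\cdot11\mathsf E_\ell\lesssim\sM+LH^3\sD .
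\end{equation}

\emph{Regret.} Given the earlier episodes, the expected regret of an episode is the average of $\Delta(\pi_n)$ over its tag. By~\eqref{eq:allowed} and Lemma~\ref{lem:two}, this is at most
\[
\sum_{\ell=1}^L\big(p^{\mathrm I}_\ell\cdot4HG_1^{\ell-1}+p^{\mathrm{II}}_\ell\cdot11\epsilon_\ell\big).
\]
By~\eqref{eq:phaseone} and~\eqref{eq:phasetwo}, the sum over episodes is $O(\sM+LH^3\sD)$. By Lemma~\ref{lem:tools}(a), the realized regret exceeds the sum of its conditional means by $O(H\sqrt{K\Lambda}+H\Lambda)=O(\sM+\sD)$, except with probability $\delta/12$.

Thus $\Reg\lesssim\sM+LH^3\sD$ with probability at least $1-\delta/4$ in every small MDP. Lemma~\ref{lem:small} transfers the bound to the original MDP. Substituting $N$ and $L$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
At each state, greedily keep a maximal set of actions whose features are more than $\eta=1/(BH^2K)$ apart. At most $(3/\eta)^d$ actions remain. Relabel them, repeating some if necessary, to get a linear MDP with $A'\ge2$ actions, where
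\[
\log A'\le\min\{\log A,\ d\log(3BH^2K)\}=\tilde O(m).
\]
Each $Q_h^*$ is linear in $\phi$ with a coefficient of norm at most $BH$. The restriction therefore lowers the optimal value by at most $BH^2\eta=1/K$. Now apply Theorem~\ref{thm:main}, in which $\Lambda=\tilde O(m)$ and $\gamma=\tilde O(d)$.
\end{proof}

\subsection{Comparison with previous analysis}

The proof uses neither a self-normalized inequality nor a covering of value functions. Apart from logarithms and the final thinning of the actions, the dimension enters only through the determinant in Lemma~\ref{lem:potential}. This is why, for few actions, the leading term is proportional to $\sqrt d$ and the additive term to $d$, against $d$ and $d^7$ in~\cite{HZZG23}.

Earlier results are stronger in three respects. First, the bound of~\cite{HZZG23} allows initial states chosen in response to the learner. Lemma~\ref{lem:good} needs them fixed in advance, as do the layered bandit analyses~\cite{Auer02,CLRS11}. We leave the minimax rate for few actions and adaptive initial states open. Second, our additive term has a larger power of $H$. Third, our learner stores transitions, unlike the incremental methods of~\cite{CSWY20,ZW22}.

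\appendix
\section{Details on the Lower Bound}\label{app:lower}

We prove Theorem~\ref{thm:lower} by dividing the instance of~\cite{ZGS21} into blocks, as is done for bandits in~\cite{CLRS11}.

\paragraph{The instances.}
Let $b=\min\{\lfloor\log_2A\rfloor,\,d-2\}$, $n=\lfloor(d-2)/b\rfloor$ and $\varepsilon=\sqrt{n/(32HK)}$. Then $m/2\le b\le m$ and $d/4\le nb\le d-2$. The assumption $K\ge dHm$ gives $b\varepsilon\le1/(2H)$.

The actions are the vectors $a\in\{\pm1\}^b$, with duplicates added to reach $A$. There are $n$ waiting states with reward $0$, and an absorbing goal $\star$ with reward $1$. Every episode starts in waiting state $1$. An instance is given by sign vectors $z_{h,j}\in\{\pm1\}^b$. From waiting state $j$ at step $h$, action $a$ reaches the goal with probability
\[
\frac1H+\varepsilon\ip a{z_{h,j}}\in\Big[\frac1{2H},\frac3{2H}\Big].
\]
Otherwise it moves to a uniformly random waiting state.

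For the features, use two coordinates $e_0,e_\star$ and $n$ blocks of $b$ further coordinates. Let $a^{(j)}$ be $a$ placed in block $j$, and let $z_h$ have $z_{h,j}$ in block $j$. Put $\phi(j,a)=(e_0+a^{(j)}/\sqrt b)/\sqrt2$ and $\phi(\star,a)=\theta_h=e_\star$. Let $\nu_h$ put mass $1/2$ on the goal and spread the rest uniformly over the waiting states. Then~\eqref{eq:model} holds with
\[
\psi_h(\star)=2\sqrt2\,\big(e_0/H+\varepsilon\sqrt b\,z_h\big)+2e_\star,\qquad
\psi_h(j)=2\sqrt2\,\big((1-1/H)e_0-\varepsilon\sqrt b\,z_h\big).
\]
These vectors have squared norm at most $12+8\varepsilon^2b^2n\le4d$.

\paragraph{The cost of a wrong sign.}
Consider the steps $2\le h\le H/2$, of which there are at least $H/5$. The optimal action is $z_{h,j}$, and it reaches the goal with probability $p^*=1/H+b\varepsilon$. All waiting states thus have the same optimal value, and
\[
V_{h+1}^*(\star)-V_{h+1}^*(j)=\sum_{t=0}^{H-h-1}(1-p^*)^t\ge H/8 .
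\]
Each coordinate in which $a$ differs from $z_{h,j}$ therefore adds at least $\varepsilon H/4$ to $V_h^*(j)-Q_h^*(j,a)$. Under any policy, the probability of being in state $j$ at step $h$ lies in $[1/(4n),1/n]$.

\paragraph{Testing one sign.}
Fix such a step $h$, a state $j$, a coordinate $i$, and all the other signs. Let $\Pr_\pm$ be the laws of the history when $z_{h,j,i}=\pm1$. A visit to $(h,j)$ contributes at most $(2\varepsilon)^2\cdot4H$ to their KL divergence, and the expected number of visits is at most $K/n$. The divergence is thus at most $1/2$. By Pinsker's inequality, so is the total variation distance.

Fix an episode. Let $f_\pm$ be the probability, given the earlier episodes, that it visits $(h,j)$ and plays $a_i=\pm1$ there. These functions of the history are the same under both laws, and $f_++f_-\ge1/(4n)$. Hence
\[
\tfrac12\big(\E_+f_-+\E_-f_+\big)\ge\frac12\int(f_++f_-)\,d\min\{\Pr{}_+,\Pr{}_-\}\ge\frac1{16n}.
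\]
Draw all the signs uniformly, and sum over episodes and over $h,j,i$. The average expected regret is at least
\[
K\cdot\frac H5\cdot nb\cdot\frac1{16n}\cdot\frac{\varepsilon H}4=\frac{\sqrt{nb^2H^3K}}{320\sqrt{32}}=\Omega\big(\sqrt{dH^3Km}\big).
\]
Some instance attains this average, which proves Theorem~\ref{thm:lower}. \qed

\end{document}
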